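# Learning multi-stage treatment rules when an effect modifier is read at only one outcome level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the better treatment for a subgroup does not require knowing how common the subgroup is. Williams, Rudolph and Díaz (2025) used this fact to fuse trials that do not all record an effect modifier. Their estimator reads the modifier only for patients with one value of a binary outcome. We determine how far this device extends to repeated decisions. We consider sequentially randomized trials with $H$ stages and a Markov patient state taking $K$ values, in which an optimal rule visits no state more than $C$ times as often as the trial does. The optimal rule is identified from either outcome level, but the two levels are not equally informative. Reading the modifier only for the failures among $n$ patients gives regret $O(CHK^2\sqrt{\log(HKn)/n})$. Reading it only for the successes gives minimax regret of exact order $1/\log n$, for fixed $K\ge5$ and $C\ge2$ and for $5\log_2n\le H\le n^{1/3}$. This holds even if the second trial is unlimited in size and lacks just one binary baseline variable. For long horizons the constant is exponential in $K$, and $O(\log\log n)$ states can keep the regret from successes bounded away from zero.

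## 1. Introduction

Patients with a chronic illness are treated many times, and a good treatment rule revises its choice as their condition changes (Murphy, 2003). Randomized trials give the best evidence for such rules, but they are often small. Pooling them requires a way to handle effect modifiers that some trials did not record.

Williams, Rudolph and Díaz (2025), henceforth WRD, address this problem for a single decision. They use Bayes' rule to write a subgroup's response probability as a ratio. The denominator does not depend on treatment, so they discard it. The numerator involves the missing modifier only through its distribution among patients with $Y=1$, and their estimator never reads the modifier of any other patient. Case-only designs make the same economy (Piegorsch, Weinberg and Taylor, 1994; Vittinghoff and Bauer, 2006). For a single decision, either outcome level can be singled out.

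We ask how far this approach can be carried when there are many decisions and the patient's state is Markov. Under a standard overlap condition, the answer depends on the outcome level. If the unfavorable level is singled out, the approach extends with root-$n$ regret, up to a logarithm and a factor linear in the number of stages. If the favorable level is singled out, then with five or more states and a horizon of order $\log n$, no estimator has worst-case regret of smaller order than $1/\log n$. We give an estimator that attains this order.

With complete trajectories, pessimistic dynamic programming is known to achieve root-$n$ regret under our overlap condition (Rashidinejad et al., 2021; Li et al., 2024). We borrow both the condition and the use of pessimism. Conditioning a chain on its outcome is Doob's $h$-transform, which Harutyunyan et al. (2019) use for credit assignment. Russo (2026) shows that imitating successful trajectories is a conservative policy improvement step, and Sarangi and Sinha (2026) compare it with methods that also use failures. Our lower bound covers every way of processing the successful trajectories. Ren and Xie (2026) prove an exponential lower bound with a different cause, the aggregation of stage rewards into one label. We know of no earlier minimax rate for the problem studied here.

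Two further ideas come from elsewhere. Our example starts from the combination lock familiar in reinforcement learning (see Koenig and Simmons, 1993). Our upper bound is in the spirit of Sonin (1987), who proved that a bounded martingale taking boundedly many values at each time has, within any interval, a deterministic barrier that it crosses finitely often in expectation. We need a bound that decays with the width of the interval, and we prove one from scratch.

### 1.1 Motivating application

WRD fuse two trials of medication for opioid use disorder, only one of which recorded housing status. In practice, medication is reviewed repeatedly and housing changes over time. An analyst extending their method to such data must decide whether to model housing among patients who relapsed or among patients who did not. This looks like a matter of coding. Our results show that, in the worst case, it separates a polynomial rate from a logarithmic one.

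## 2. Estimating a multi-stage rule from one outcome level

### 2.1 Notation

At stage $t=1,\dots,H$, a patient has state $X_t\in\{1,\dots,K\}$, with $K\ge2$, and receives treatment $A_t\in\{0,1\}$. The final outcome is $X_{H+1}=Y\in\{0,1\}$. We call $Y=1$ a success and $Y=0$ a failure.

A rule $d$ assigns treatment from the stage and the current state, possibly by tossing a coin. We write $P_d$ for the law under $d$ and $P$ for the law in the trial, and we put $\mu_t(x)=P(X_t=x)$. The regret of $d$ is $\max_{d'}P_{d'}(Y=1)-P_d(Y=1)$. Logarithms are natural unless a base is shown.

The part of the state recorded in both trials is $Z_t=z_t(X_t)$, for fixed known maps $z_t$. We require only that some baseline information be missing, say $z_1(1)=z_1(2)$. Thus $Z$ may be constant, or it may omit nothing except one binary distinction at baseline.

**Definition 1.** For $y\in\{0,1\}$, a *$y$-only learner* receives:

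1. the exact law of $(Z_{1:H},A_{1:H},Y)$, which represents a second trial of unlimited size;
2. $n$ independent records $(Z_{1:H},A_{1:H},Y)$ from the first trial, together with $X_{1:H}$ for each patient with $Y=y$.

It returns a rule. Let $\mathcal R_y$ be the minimax expected regret of such learners over all models satisfying A1–A3 below, for given $n,H,K,C$.

The estimator of WRD uses the modifier in this way, with $H=1$ and $y=1$.

### 2.2 Finding a target parameter

We need quantities that involve the state only when $Y=y$. Let

$$F_t^y(x,a,x')=P(X_t=x,\,A_t=a,\,X_{t+1}=x',\,Y=y),\qquad q_t^y(x)=P(X_t=x,\,Y=y),$$

and let $G_t^y(x,a,x')=2F_t^y(x,a,x')/q_t^y(x)$, with $0/0=0$.

When $H=1$, the quantity $2F_1^1(x,a,1)$ is the numerator of WRD multiplied by the probability of the always-recorded modifiers. Comparing its two empirical values gives root-$n$ regret, and the same is true for $y=0$.

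### 2.3 Identification

We make three assumptions.

**A1. Randomization.** In the trial, each $A_t$ is a fair coin independent of the past.

**A2. Markov state.** However treatment is assigned, $X_1$ has law $\mu_1$, and $X_{t+1}$ given the past has law $p_t(\cdot\mid X_t,A_t)$.

**A3. Overlap.** Some deterministic optimal rule $d^*$ satisfies $P_{d^*}(X_t=x)\le C\mu_t(x)$ for all $t\le H$ and all $x$.

**Lemma 2.1.** *Under A1 and A2, for every deterministic rule $d$ and every sequence $x_1,\dots,x_H$ with $x_{H+1}=y$,*

$$P_d(X_{1:H}=x_{1:H},\,Y=y)=q_1^y(x_1)\prod_{t=1}^H G_t^y\big(x_t,d_t(x_t),x_{t+1}\big).$$

Summing over sequences identifies the value of every rule from either outcome level. The denominators $\mu_t(x)$ can therefore be discarded at every stage. All proofs are in the supplementary material.

### 2.4 Estimation

Let $\hat F_t$ and $\hat q_t$ be the sample proportions corresponding to $F_t^y$ and $q_t^y$, and put

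$$\delta=\sqrt{\log(6HK^2n)/(2n)}.$$

**Algorithm 1 (Backward recursion on numerators).** Set $\hat U_{H+1}(x')=\mathbb 1(x'=y)$. For $t=H,\dots,1$ and each $x$, do the following.

1. If $y=1$, set
$$\hat U_t(x)=\max_a\sum_{x'}\frac{2\{\hat F_t(x,a,x')-\delta\}_+}{\hat q_t(x)+\delta}\,\hat U_{t+1}(x')$$
and assign a maximizing treatment.
2. If $y=0$ and $\hat q_t(x)>\delta$, compute
$$\min_a\sum_{x'}\frac{2\{\hat F_t(x,a,x')+\delta\}}{\hat q_t(x)-\delta}\,\hat U_{t+1}(x').$$
If this minimum is at most 1, take it as $\hat U_t(x)$ and assign a minimizing treatment. In all other cases with $y=0$, set $\hat U_t(x)=1$ and assign treatment by a fair coin.

The algorithm does not use the second trial or the value of $C$.

Write $h_t^y(x)$ for the probability of $Y=y$ when treatment is randomized from state $x$ at stage $t$ onward. The recursion estimates the ratio of the corresponding probability under optimal treatment to $h_t^y(x)$. For failures this ratio is at most 1, because optimal treatment does no worse than coin tossing. For successes it can be exponential in $H$. This is the source of the asymmetry.

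**Theorem 2.2 (Failures).** *Under A1–A3, Algorithm 1 with $y=0$ has expected regret at most $16CHK^2\delta+1/n$.*

For successes, the danger is that optimal treatment rescues patients whose chance of success in the trial is tiny. The next lemma limits how often this can happen. A *vertex* is a pair $(t,x)$ of positive probability. An *edge* is a transition of positive probability, and its *weight* is $P(X_t=x,X_{t+1}=x')$.

**Lemma 2.3 (Cut lemma).** *Under A1 and A2, for every $\epsilon\in(0,1)$ there is a set of edges of total weight at most $2\cdot625^K/\log(1/\epsilon)$ that meets every path from a vertex with $h_t^1(x)\le\epsilon$ to the outcome $Y=1$.*

The bound does not depend on the number of stages.

**Theorem 2.4 (Successes, upper bound).** *Under A1–A3, for every $\epsilon\in(0,1)$, Algorithm 1 with $y=1$ has expected regret at most*

$$\Gamma(\epsilon)+\frac{8CHK^2\delta}{\epsilon}+\frac1n,$$

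*where*

$$\Gamma(\epsilon):=P_{d^*}\Big(Y=1,\ \min_{t\le H}h_t^1(X_t)\le\epsilon\Big)\le\min\Big\{2^H\epsilon,\ \frac{4\cdot625^K\,C}{\log(1/\epsilon)}\Big\}.$$

### 2.5 The limit of learning from successes

**Theorem 2.5 (Successes, lower bound).** *Let $k\ge0$ be an integer. Suppose that*

$$K\ge4k+5,\qquad C\ge2,\qquad 2^kC\le\log_2n,\qquad H\ge5\cdot2^{k(k+1)/2}\log_2n.$$

*Then*

$$\mathcal R_1\ge\frac{2^kC}{131\log_2n}.$$

*The bound already holds over two models in which $1/4\le P(Y=1\mid A_{1:H})\le3/4$ for every treatment sequence.*

**Corollary 2.6.**

1. *Fix $K\ge5$ and $C\ge2$. As $n\to\infty$, uniformly over $5\log_2n\le H\le n^{1/3}$,*
$$\mathcal R_1\asymp\frac1{\log n},\qquad \mathcal R_0=O\Big(H\sqrt{\frac{\log n}{n}}\Big).$$
2. *Fix $K\ge5$ and $C\ge2$, and let $H=\lfloor n^{1/3}\rfloor$. For all large $n$,*
$$\frac{2^{K/4}\,C}{800\log n}\le\mathcal R_1\le\frac{33\cdot625^K\,C}{\log n}.$$
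3. *For $C=2$ and $n\ge4$, there are $K\le4\log_2\log_2n+1$ and $H=n^{o(1)}$ such that $\mathcal R_1\ge1/262$ while $\mathcal R_0\le n^{-1/2+o(1)}$.*

**Remark 1.** A horizon of order $\log n$ is needed for the logarithmic rate. If $K$ and $C$ are fixed and $H\le\frac14\log_2n$, Theorem 2.4 with $\epsilon=n^{-3/8}$ gives $\mathcal R_1\le n^{-1/8+o(1)}$.

## 3. A trial in which the successes hide the best treatment

The example behind Theorem 2.5 is easiest to describe for $k=0$. A small subgroup can recover only by receiving the right first treatment and then about $\log_2n$ consecutive doses of treatment 1. Which first treatment is right depends on the missing binary modifier. Under randomization, almost certainly none of these patients recovers, so their modifier is never read.

Ordinarily such a long course would violate overlap, because half of the patients leave it at each stage. In the example, they are replaced by other patients who relapsed after a poor first treatment. The course is then well populated at every stage, yet almost nobody completes it from start to finish. The replacements are a fixed share of the trial and must be spread over $\log_2n$ stages. They can therefore support a subgroup of size about $1/\log n$, and that size is the regret.

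With more states, the subgroup can be divided into batches, and a replacement who drops out of a late part of the course can be reused in an early part. Every four additional states halve the number of replacements needed, up to an overall constant. Lemma 2.3 shows that no arrangement can save more than an exponential factor in $K$.

## 4. Discussion

We have described how far the numerator-only approach of WRD extends to repeated decisions. Identification extends without restriction on the horizon. Whether estimation remains efficient in order depends on which outcome is conditioned on. When an analysis or an assay budget must single out one outcome level, these worst-case results favor the failures.

### 4.1 Implications of the assumptions

The lower bound concerns methods and designs that read the modifier only for successes. It is not a limit on fused trials as such, since Theorem 2.2 applies whenever the modifier was recorded for the whole first trial.

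WRD assume that the conditioning outcome has probability bounded away from zero given the always-recorded covariates. When $Z$ is constant, our hard models satisfy the analogue of this condition under every treatment sequence. Positivity given the *full* state is stronger. If $h_t^1(x)>\epsilon$ at every reachable state with $t\le H$, then $\Gamma(\epsilon)=0$, and Theorem 2.4 gives root-$n$ regret up to a logarithm and a factor $CHK^2/\epsilon$.

The Markov and overlap assumptions are substantive, and we have assumed that both trials sample the same population. We have not optimized the polynomial factors in Theorem 2.2 or determined the rate for $K\le4$. The base of the exponential in Corollary 2.6 is located only between $2^{1/4}$ and $625$.

## Supplementary material

We omit the superscript $y$ when it is clear.

### S.1 Proof of Lemma 2.1

Put $h_{H+1}(x')=\mathbb 1(x'=y)$. By A1 and A2,

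$$F_t(x,a,x')=\tfrac12\mu_t(x)\,p_t(x'\mid x,a)\,h_{t+1}(x'),\qquad q_t(x)=\mu_t(x)h_t(x).\tag{1}$$

Hence $G_t(x,a,x')=p_t(x'\mid x,a)h_{t+1}(x')/h_t(x)$ whenever $q_t(x)>0$.

A sequence ending in $y$ that has positive probability under $d$ also has positive probability in the trial. All its $q_t(x_t)$ are then positive, and the product telescopes to $\mu_1(x_1)\prod_tp_t(x_{t+1}\mid x_t,d_t(x_t))$. For any other sequence, either $\mu_1(x_1)$ or some transition probability vanishes, and both sides are zero. ∎

### S.2 Proof of Theorem 2.2

At most $3HK^2$ proportions are estimated. By Hoeffding's inequality, all are within $\delta$ of their means with probability at least $1-1/n$. Call this event $\mathcal E$. Its complement contributes at most $1/n$ to the expected regret, so we work on $\mathcal E$.

Take $y=0$, write $\bar G_t=2(\hat F_t+\delta)/(\hat q_t-\delta)$, and put $W_t=h_t\hat U_t$. Note that $0\le\hat U_t\le1$.

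We first show that the learned rule $\hat d$, started from $(t,x)$, fails with probability at most $W_t(x)$. This holds at $t=H+1$, and we proceed backward.

- If the rule tosses a coin at $(t,x)$, its failure probability is at most $\frac12\sum_{a,x'}p_t(x'\mid x,a)h_{t+1}(x')=h_t(x)=W_t(x)$.
- If it assigns $a$, then $q_t(x)\ge\hat q_t(x)-\delta>0$ and $\bar G_t\ge G_t$. Its failure probability is at most
$$\sum_{x'}p_t(x'\mid x,a)W_{t+1}(x')=h_t(x)\sum_{x'}G_t(x,a,x')\hat U_{t+1}(x')\le W_t(x).$$

Next, for every $a$ and every $x$ with $\mu_t(x)>0$,

$$W_t(x)\le\sum_{x'}p_t(x'\mid x,a)W_{t+1}(x')+\frac{16K\delta}{\mu_t(x)}.\tag{2}$$

If $q_t(x)\le4\delta$, this follows from $W_t(x)\le h_t(x)=q_t(x)/\mu_t(x)$. Otherwise $\hat q_t(x)>\delta$, so $\hat U_t(x)\le\sum_{x'}\bar G_t(x,a,x')\hat U_{t+1}(x')$. Since $F_t\le q_t$,

$$\bar G_t-G_t\le\frac{2(F_t+2\delta)}{q_t-2\delta}-\frac{2F_t}{q_t}=\frac{4\delta(q_t+F_t)}{q_t(q_t-2\delta)}\le\frac{16\delta}{q_t}.$$

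Summing over $x'$ and multiplying by $h_t(x)$ gives (2).

Iterating (2) along $d^*$ and using A3,

$$P_{\hat d}(Y=0)\le\sum_x\mu_1(x)W_1(x)\le P_{d^*}(Y=0)+16CHK^2\delta.\qquad∎$$

### S.3 Proof of Lemma 2.3

Let $M_t=h_t^1(X_t)$, a nonnegative martingale in the trial. The *height* of the vertex $(t,x)$ is $\log h_t^1(x)$, possibly $-\infty$. Define

$$\Phi_t(u)=E\big(1-M_te^{-u}\big)_+,\qquad \Lambda([s,s'],B)=\int_B\{\Phi_{s'}(u)-\Phi_s(u)\}\,du.$$

By Jensen's inequality, $\Phi_t(u)$ is nondecreasing in $t$. Thus $\Lambda$ is nonnegative, additive over adjacent time intervals and disjoint sets of heights, and at most the length $|B|$.

A *crossing* of $B=(b_0,b_1)$ is a path that starts at height at most $b_0$, ends at height at least $b_1$, and has all its interior heights in $B$. Any path that rises from at most $b_0$ to at least $b_1$ contains a crossing. To *cut* a family of paths is to choose a set of edges meeting each of them.

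**Claim.** *Suppose $|B|\ge625^k$, and at each time strictly between $s$ and $s'$ at most $k$ vertices have heights in $B$. Then the crossings of $B$ within $[s,s']$ can be cut with weight at most $2\cdot625^k\,\Lambda([s,s'],B)/|B|^2$.*

The lemma follows by taking $k=K$ and $B=(\log\epsilon,0)$. If $\log(1/\epsilon)<625^K$, we instead take all edges of the last stage, whose total weight is 1. We prove the claim by induction on $k$.

**Base case.** For $k=0$, every crossing is a single edge. Let $w_t$ be the total weight of such edges leaving time $t$. The identity $(1-z)_+=1-z+(z-1)_+$ gives

$$\Phi_{t+1}(u)-\Phi_t(u)=E\Big[E\{(M_{t+1}e^{-u}-1)_+\mid X_t\}-(M_te^{-u}-1)_+\Big].$$

The bracket is nonnegative. For $u\in B$, its second term vanishes at vertices of height at most $b_0$. The difference is therefore at least $w_t(e^{b_1-u}-1)\ge w_t(b_1-u)$. Integrating over $B$ and summing over $t$ gives $\Lambda\ge\frac12|B|^2\sum_tw_t$.

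**Induction step.** Let $k\ge1$ and put $\beta=625^{k-1}$. Multiplying $M$ by a constant shifts all heights, so we may assume $B=(0,5\ell)$ with $\ell\ge125\beta$.

Let $I_t$ be the set of heights in $B$ at time $t$. For an open interval $B'\subset B$, call a time $t\in(s,s')$ *$B'$-pure* if $I_t$ is nonempty and contained in $B'$. At any other time in $(s,s')$, at most $k-1$ vertices have heights in $B'$. Splitting a time interval at its pure times and applying the induction hypothesis to each piece gives:

> (∗) If $|B'|\ge\beta$ and $J\subset[s,s']$ is a time interval, the crossings of $B'$ within $J$ that have no $B'$-pure interior time can be cut with weight at most $2\beta\Lambda(J,B')/|B'|^2$.

*Step 1: reduction to epochs.* Apply (∗) on $[s,s']$ to $B^-=(\ell,2\ell)$ and to $B^+=(4\ell,5\ell)$. The total weight is at most $2\beta\Lambda([s,s'],B)/\ell^2$.

A crossing of $B$ contains a crossing of $B^-$ that ends when it first reaches height $2\ell$ or more. It also contains a crossing of $B^+$ that ends at its last vertex. If it has not yet been cut, its interior times therefore include a $B^-$-pure time followed by a $B^+$-pure time.

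Call $[t_0,t_1]$ an *epoch* if $t_0$ is $B^-$-pure, $t_1>t_0$ is $B^+$-pure, and no time between them is pure for either interval. Epochs are disjoint, and every uncut crossing of $B$ has an epoch among its interior times. It remains to cut, for each epoch, the paths that stay in $B$ throughout it.

Fix an epoch. We may assume that $I_t$ is nonempty throughout it, since otherwise there is nothing to cut. Put

$$\bar\Phi_t=\frac1{\ell-1}\int_1^\ell\Phi_t(u)\,du,\qquad \lambda=\frac{\bar\Phi_{t_1}-\bar\Phi_{t_0}}{\ell}\le\frac{2\Lambda([t_0,t_1],B)}{\ell^2}.$$

We will cut these paths with weight at most $24\beta\lambda$.

*Step 2: choice of a height.* For $u\le4\ell$, let $T(u)$ be the first time in the epoch at which $\min I_t\ge u$. This is a nondecreasing, left-continuous step function, and $T(u)=t_0$ for $u\le\ell$.

The function $u\mapsto\bar\Phi_{T(u)}-\lambda u$ is lower semicontinuous, so it attains its minimum over $[3\ell,4\ell]$ at some $\theta$. For $u<3\ell$ its value is at least $\bar\Phi_{t_0}-3\ell\lambda=\bar\Phi_{t_1}-4\ell\lambda$, which is at least its value at $4\ell$. Thus $\theta$ is a minimizer over all $u\le4\ell$. Writing $T=T(\theta)$, we obtain the rising-sun inequality

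$$\bar\Phi_T-\bar\Phi_{T(\theta-D)}\le\lambda D\qquad\text{for all }D\ge0.\tag{3}$$

*Step 3: two estimates.* At time $T$, no vertex has height in $(0,\theta)$. We claim that for $t_0\le t<T$,

$$\Phi_T(u)-\Phi_t(u)\le2(\bar\Phi_T-\bar\Phi_t)\qquad\text{for }\ell\le u\le\theta,\tag{4}$$

$$P(\ell\le\log M_t\le\theta-1)\le3(\bar\Phi_T-\bar\Phi_t).\tag{5}$$

For (4), let $g(z)=E(z-M_T)_+-E(z-M_t)_+$, which is nonnegative. On $[1,e^\theta]$ the first term is affine and the second is convex, so $g$ is concave there. Hence $g(z)/(z-1)$ is nonincreasing on $(1,e^\theta]$. For $1\le u_0\le u\le\theta$,

$$\Phi_T(u)-\Phi_t(u)=\frac{g(e^u)}{e^u}\le\frac{g(e^u)}{e^u-1}\le\frac{g(e^{u_0})}{e^{u_0}-1}\le2\{\Phi_T(u_0)-\Phi_t(u_0)\}.$$

Averaging over $u_0\in(1,\ell)$ proves (4).

For (5), condition on a vertex at time $t$ with height in $[\ell,\theta-1]$. By Markov's inequality, $M_T<e^\theta$ with probability at least $1-e^{-1}$, and in that case $M_T\le1$. For $u_0\in(1,\ell)$, the quantity $(1-Me^{-u_0})_+$ is zero at this vertex. Its conditional mean at time $T$ is at least $(1-e^{-1})^2>1/3$. All other vertices contribute nonnegatively to $\Phi_T(u_0)-\Phi_t(u_0)$, which proves (5).

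*Step 4: choice of a scale.* Put $D_i=2^{-i}\ell$ and $B_i=(\theta-2D_i,\theta-D_i)$ for $i=1,\dots,N$, where $N$ is the largest index with $D_N\ge\beta$. Each $B_i$ lies in $(2\ell,\theta-1)$.

Call $i$ *occupied* if some time in $[t_0,T]$ is $B_i$-pure. Any such time $t$ satisfies $T(\theta-2D_i)\le t<T$.

Suppose first that every index is occupied, and take a $B_N$-pure time $t$ in $[t_0,T]$. Select all edges leaving the vertices at time $t$ whose heights lie in $B$. This cuts every path in question. By (5) and (3), the weight is at most $6\lambda D_N\le12\beta\lambda$.

Otherwise, let $i$ be the smallest unoccupied index. If $i\ge2$, let $t$ be a $B_{i-1}$-pure time in $[t_0,T]$. If $i=1$, let $t=t_0$. In both cases,

$$\max I_t\le\theta-2D_i\qquad\text{and}\qquad t\ge T(\theta-6D_i).$$

For $i=1$, these hold because $\max I_{t_0}<2\ell\le\theta-\ell$ and $\theta-3\ell\le\ell$.

Every path in question has height at most $\theta-2D_i$ at time $t$ and at least $\theta$ at time $T$. It therefore contains a crossing of $B_i$ within $[t,T]$, and that time interval has no $B_i$-pure time. By (4) and (3), $\Lambda([t,T],B_i)\le12\lambda D_i^2$. So (∗) cuts all these paths with weight at most $24\beta\lambda$.

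*Step 5: summation.* Adding the weight from Step 1 and the weights of the disjoint epochs gives at most

$$\frac{(2+48)\beta\,\Lambda([s,s'],B)}{\ell^2}=\frac{2\cdot625^k\,\Lambda([s,s'],B)}{|B|^2}.\qquad∎$$

### S.4 Proof of Theorem 2.4

Take $y=1$ and work on the event $\mathcal E$ of Section S.2. Put $\hat G_t=2(\hat F_t-\delta)_+/(\hat q_t+\delta)$. Then $\hat G_t\le G_t$. When $F_t>0$, using $q_t\ge F_t$,

$$\hat G_t\ge\frac{2(F_t-2\delta)_+}{q_t+2\delta}\ge G_t\Big(1-\frac{2\delta}{F_t}\Big)_+^2\ge G_t\Big(1-\frac{4\delta}{F_t}\Big)_+.$$

Let $\hat J(d)$ be the sum over sequences of the expression in Lemma 2.1, with $\hat G_t$ in place of $G_t$. All factors are nonnegative, so the backward recursion maximizes $\hat J$. Therefore

$$P_{\hat d}(Y=1)\ge\hat J(\hat d)\ge\hat J(d^*)\ge E_{d^*}\Big[Y\Big(1-\sum_t\frac{4\delta}{F_t(X_t,A_t,X_{t+1})}\Big)_+\Big].$$

Successful trajectories with $\min_{t\le H}h_t(X_t)\le\epsilon$ contribute at most $\Gamma(\epsilon)$ to the regret. On the other successful trajectories, (1) gives $F_t\ge\frac12\mu_tp_t\epsilon$. By A3, each of the at most $HK^2$ triples $(t,x,x')$ then contributes at most $8C\delta/\epsilon$. This proves the regret bound.

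It remains to bound $\Gamma(\epsilon)$. Any continuation is at most $2^H$ times as likely under $d^*$ as in the trial, so $P_{d^*}(Y=1\mid X_t=x)\le2^Hh_t(x)$. Applying this at the first time $h_t(X_t)\le\epsilon$ gives $\Gamma(\epsilon)\le2^H\epsilon$.

Finally, by A1 and A3, the probability that $d^*$ traverses an edge is at most $2C$ times the weight of that edge. A union bound over the edges in Lemma 2.3 gives $\Gamma(\epsilon)\le4\cdot625^KC/\log(1/\epsilon)$. ∎

### S.5 Proof of Theorem 2.5

**Ladders.** A *ladder* is a controlled Markov chain of finite duration whose first and last layers each consist of two states, $\mathsf c$ (climbing) and $\mathsf r$ (reserve). It has *load* $\kappa$ and *leak* $\pi$ if the following hold.

- (L1) A patient who starts at $\mathsf c$ and always receives treatment 1 ends at $\mathsf c$.
- (L2) A patient who starts at $\mathsf c$ and is randomized ends at $\mathsf c$ with probability at most $\pi$.
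- (L3) Under randomization, initial masses $(1,\kappa)$ on $(\mathsf c,\mathsf r)$ produce final masses $(1,\kappa)$. Moreover, the mass at each state of each layer is at least the probability that the patient in (L1) is there.

Its *width* is the largest number of states in a layer.

**The basic ladder.** Take $m$ steps and states $\mathsf c,\mathsf r,\mathsf o$. From $\mathsf c$, treatment 1 leads to $\mathsf c$ and treatment 0 leads to $\mathsf o$. State $\mathsf o$ is never left. At step $i$, a patient at $\mathsf r$ moves to $\mathsf c$ with probability $1/(m-i+1)$ and otherwise stays, whatever the treatment.

With initial masses $(1,m/2)$, the state $\mathsf c$ loses and gains mass $1/2$ at each step. After step $m$ the reserve is empty, and we rename $\mathsf o$ as $\mathsf r$. This ladder has width at most 3, duration $m$, load $m/2$ and leak $2^{-m}$.

**Reusing the reserve.** Take a ladder with duration $T$, load $\kappa$ and leak $\pi$, and an integer $R\ge2$. We build a new ladder by running $2R$ copies one after another, in the order $\mathcal L_1,\mathcal U_1,\dots,\mathcal L_R,\mathcal U_R$.

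We add four storage states. The states $\mathsf c_0,\mathsf r_0$ form the first layer and have initial masses $1$ and $(R+1)\kappa/R$. The states $\mathsf c_1,\mathsf r_1$ form the last layer. One routing step, which ignores treatment, precedes each copy, and one more follows the last copy. Patients in storage stay there unless they are drawn. The routing is as follows.

| Copy | Input at $\mathsf c$ | Input at $\mathsf r$ | Output at $\mathsf c$ goes to | Output at $\mathsf r$ goes to |
|---|---|---|---|---|
| $\mathcal L_i$ | mass $1/R$ from $\mathsf c_0$ | $\mathsf r$-output of $\mathcal U_{i-1}$; for $i=1$, mass $\kappa/R$ from $\mathsf r_0$ | $\mathcal U_i$ | $\mathsf r_1$ |
| $\mathcal U_i$ | $\mathsf c$-output of $\mathcal L_i$ | mass $\kappa/R$ from $\mathsf r_0$ | $\mathsf c_1$ | $\mathcal L_{i+1}$; for $i=R$, $\mathsf r_1$ |

A draw moves each patient in the storage state with the fixed probability that yields the stated mass. The last draws from $\mathsf c_0$ and $\mathsf r_0$ empty those states.

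Every copy receives masses $(1/R,\kappa/R)$ and so returns the same masses. The final masses are therefore $1$ and $(R+1)\kappa/R$. The patient in (L1) passes through $\mathcal L_i$ and then $\mathcal U_i$ for a uniformly distributed $i$. This patient occupies $\mathsf c_0$ and $\mathsf c_1$ with probabilities equal to their masses. Thus (L1) and (L3) hold.

A randomized patient starting at $\mathsf c_0$ is sent to $\mathsf r_1$ for good unless they leave their first copy at $\mathsf c$, which has probability at most $\pi$. To reach $\mathsf c_1$, they must later leave some $\mathcal U_i$ at $\mathsf c$. They can enter $\mathcal U_i$ only at $\mathsf c$, because its reserve input comes from $\mathsf r_0$. By the Markov property and a union bound, the new leak is at most $R\pi^2$.

The width increases by at most 4. The new duration is $T'=2R(T+1)+1$, so $T'+2\le2R(T+2)$.

**Iteration.** Starting from the basic ladder, apply this operation $k$ times, with $R=2^i$ in round $i$. We have $\prod_i(1+2^{-i})\le e$ and $\sum_ii2^{-i}\le2$. The resulting ladder therefore has width at most $4k+3$ and satisfies

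$$\kappa\le\tfrac32m,\qquad \log_2\pi\le-2^k(m-2),\qquad T+2\le(m+2)\,2^{k(k+3)/2}.$$

Put $\nu=\log_2n$ and $m=\lceil2^{-k}\nu\rceil+2$. Since $2^{-k}\nu\ge C\ge2$, we have $m\le\frac52\,2^{-k}\nu$ and $m+2\le\frac72\,2^{-k}\nu$. Hence

$$\kappa\le4\cdot2^{-k}\nu,\qquad \pi\le1/n,\qquad T+2\le\tfrac72\,2^{k(k+1)/2}\nu.$$

**The two models.** Choose the integer $j\ge0$ with $C/2<2^{j+1}\le C$, and put

$$w=\frac{2^k}{32\nu},\qquad \alpha=2^{j+1}w.$$

Then $\alpha\le1/32$, $w\le1/64$ and $\kappa w\le1/8$.

There are two absorbing states, *well* and *ill*, and $Y=1$ exactly when the patient ends well. The baseline states are $1$, $2$, *donor*, *well* and *ill*, with probabilities $\alpha/2$, $\alpha/2$, $1/4$, $1/4$ and $1/2-\alpha$.

At state $x\in\{1,2\}$, the *correct* treatment is $x-1$ in the first model and $2-x$ in the second. The models are otherwise identical, and they evolve as follows.

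1. At stage 1, the correct treatment moves a patient from state 1 or 2 to $\mathsf c$, and the other treatment makes the patient ill. A donor becomes well under treatment 1. Under treatment 0, a donor moves to $\mathsf r$ with probability $8\kappa w$ and otherwise becomes ill.
2. For the next $j$ stages, a patient at $\mathsf c$ stays there under treatment 1 and becomes ill under treatment 0. Patients at $\mathsf r$ stay there.
3. The trial masses at $(\mathsf c,\mathsf r)$ are now $(w,\kappa w)$, and the ladder is run.
4. Patients who finish the ladder at $\mathsf c$ become well, and those who finish at $\mathsf r$ become ill. Any remaining stages change nothing.

This uses at most $4k+5$ states per stage and $j+T+2\le5\cdot2^{k(k+1)/2}\nu$ stages. The patients who are well or ill at baseline ensure that $1/4\le P(Y=1\mid A_{1:H})\le3/4$.

Let $d^*$ give the correct treatment at baseline states 1 and 2, and treatment 1 everywhere else. By (L1), it cures everyone who is not ill at baseline, so it is optimal. We check A3 after stage 1.

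- The state *well* has probability at most $17/32$ under $d^*$ and at least $3/8$ in the trial.
- The state *ill* is no more likely under $d^*$ than in the trial.
- At all other states, the ratio is at most $\alpha/w\le C$, by the construction in item 2 and by (L3).

**Indistinguishability.** Exchanging the labels 1 and 2 at baseline maps the trial law of one model to that of the other. Since $z_1(1)=z_1(2)$, the law of $(Z_{1:H},A_{1:H},Y)$ is the same in both models.

Couple the two samples by this exchange. The learner's inputs differ only if some patient with $X_1\in\{1,2\}$ has $Y=1$. By (L2), this has probability at most $nw\pi\le1/64$. So we can couple the learner's outputs to agree with probability at least $63/64$.

At each of the states 1 and 2, any treatment is incorrect in exactly one model. The regrets of any rule in the two models therefore sum to at least $\alpha$. In one of the models, the expected regret is at least

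$$\frac{63}{128}\,\alpha\ge\frac{63}{128}\cdot\frac{2^kC}{64\nu}\ge\frac{2^kC}{131\log_2n}.\qquad∎$$

### S.6 Proof of Corollary 2.6

All bounds on $\mathcal R_0$ follow from Theorem 2.2.

For the upper bounds on $\mathcal R_1$, take $\epsilon=n^{-1/8}$ in Theorem 2.4. The first term is at most $32\cdot625^KC/\log n$. For fixed $K$ and $C$ and $H\le n^{1/3}$, the other terms are $O(n^{-1/24}\sqrt{\log n})$.

The lower bounds follow from Theorem 2.5. For part 1, take $k=0$. For part 2, take $k=\lfloor(K-5)/4\rfloor$, so that $2^k\ge2^{K/4}/4$. For part 3, take $k=\lfloor\log_2\log_2n\rfloor-1$, $K=4k+5$ and $H=\lceil5\cdot2^{k(k+1)/2}\log_2n\rceil$. Then $\frac12\log_2n<2^kC\le\log_2n$ and $H=n^{o(1)}$. ∎
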